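# ON THE NUMBER OF LINEAR THRESHOLD ELEMENTS NEEDED TO REALISE RANDOM HIGHER-ORDER NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of replacing higher-order neurons by layers of linear threshold elements is studied. The higher-order network has $n$ neurons, fixed degree $d\ge2$, and independent Gaussian interactions. The layered circuit may use arbitrary real weights, and must reproduce the evolution rule on every state. All results hold with probability tending to one. With one hidden layer, $(1+o(1))\binom nd$ hidden units are shown to be necessary and sufficient for the network. A single neuron already needs $\Omega(n^d/\log n)$ of them, where counting gives only $\Omega(n^{d-1})$. The counting bound is also improved by a power of $n$ for every larger fixed number of hidden layers. In particular, the depth three realisation of Baldi and Venkatesh is optimal for its depth within a factor $O(\sqrt{\log n})$ when $d=2$. A construction shows that it can be reduced by a power of $n$ when $d\ge7$.

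## 1 INTRODUCTION

In this article we ask how many ordinary neurons are needed to do the work of higher-order ones. Baldi and Venkatesh [1] realise a threshold network of degree $d$ by a depth three circuit of linear threshold elements, with hidden layers of $d\binom nd$ and $\binom nd$ units. Their hidden weights are fixed, and serve only to form the products of $d$ inputs. There appears to be much room for improvement. A hidden unit has $n$ or more weights, so if these are adapted to the network, about $n^{d-1}$ units hold as many parameters, and as many bits, as a neuron of degree $d$.

We show that with one hidden layer almost none of this room can be used. For a random network, one hidden unit per product is asymptotically optimal. For a single random neuron, at most a factor of order $\log n$ can be saved. The proof shows that only $O(\log n)$ bits of each hidden weight matter, although the neuron depends on order $n$ bits of each interaction coefficient.

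We then turn to circuits with several hidden layers. The same argument improves on counting at every fixed depth. In the other direction, we construct circuits in which additional layers do save a power of $n$.

## 2 COMPLEXITY

Fix $d\ge2$. For a state $u\in\{-1,1\}^n$ and $J\subseteq\{1,\dots,n\}$, write $u_J=\prod_{j\in J}u_j$. Let the coefficients $w_I$, $|I|=d+1$, be independent $\mathcal N(0,1)$ variables. The random homogeneous algebraic threshold network of [1] has the evolution rule

$$f_i(u)=\operatorname{sgn}\Big(\sum_{I\ni i}w_Iu_{I\setminus\{i\}}\Big),\qquad i=1,\dots,n,$$

where $\operatorname{sgn}0=1$.

**Definition 1** A *circuit of width $m$ with $L$ hidden layers* has at most $m$ units in each hidden layer. Each hidden unit is a linear threshold function of the inputs and of the units in all earlier layers. Each output is a linear threshold function of the inputs and of all hidden units. Let $W_L(r)$ be the least width of such a circuit computing $f_1,\dots,f_r$ on all states.

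The weights and thresholds of the circuit are arbitrary real numbers, and may depend on $w$ in any way. Thus $W_L(1)$ is the cost of one neuron and $W_L(n)$ that of the network. Throughout, $L$ is fixed and $n$ is large. Constants, including $c,C>0$, depend only on $d$ and $L$. Logarithms are natural, and "with high probability" means with probability tending to one as $n\to\infty$.

The following upper bound is classical [12,6].

**Proposition 1** For all interactions, $W_1(n)\le\sum_{j=2}^d\binom nj=(1+o(1))\binom nd$.

*Proof.* Every polynomial of degree at most $d$ on the cube is an affine combination of the inputs and the conjunctions $\prod_{j\in J}(1+u_j)/2$ with $2\le|J|\le d$. Each conjunction is a threshold unit. ∎

To our knowledge, the best previous lower bounds come from counting. There are $2^{\Theta(n^{d+1})}$ polynomial threshold functions of degree $d$ [15], and Baldi and Vershynin [2] found the constant in the exponent. A threshold unit with $D$ inputs has at most $2^{n(D+1)}$ behaviours on $2^n$ points. For $m\ge n$, circuits with one output therefore compute $2^{O(n^2m)}$ functions when $L=1$, and $2^{O(nm^2)}$ functions in general (cf. [3,11]). So some neuron needs width $\Omega(n^{d-1})$ when $L=1$, and $\Omega(n^{d/2})$ when $L\ge2$.

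There are at most $2^{(1+o(1))n\binom n{d+1}}$ whole networks. For these, the same count gives at best about $\binom nd/(2d+2)$ when $L=1$, and order $n^{(d+1)/2}$ when $L\ge2$.

Counting does better if the hidden weights are polynomially bounded integers, and then gives $\Omega(n^d/\log n)$ for one neuron and one hidden layer. The difficulty lies in unrestricted weights. Large hidden weights give superpolynomial savings for some functions at depth two [7], and the general method for removing them costs a layer and a polynomial increase in size [9]. Random restrictions do handle arbitrary weights. They give a bound of $n^{3/2}$, up to logarithms, for Andreev's function [11], which is not a threshold function of fixed degree.

**Theorem 1** There is a constant $A=A(d)$ such that, for any $r=r(n)$ with $1\le r\le n$, with high probability

$$W_1(r)\ge(1-o(1))\,\frac{r}{r+A\log n}\binom nd .$$

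In particular, $W_1(1)\ge cn^d/\log n$, and $W_1(r)=(1+o(1))\binom nd$ whenever $r/\log n\to\infty$.

Thus slightly more than $\log n$ of the neurons already need as large a hidden layer as all $n$ together.

**Theorem 2** Let $L\ge2$ and $\lambda=n/\log n$. With high probability,

$$W_L(n)\ge c\,n^{(d+1)/2}\lambda^{1/(2L-2)},\qquad
W_L(1)\ge\begin{cases}c\,n^{d/2}\lambda^{1/(2L-2)}&\text{if } d\ge3,\\[2pt] c\,n\,\lambda^{1/(2L-1)}&\text{if } d=2.\end{cases}$$

For $d=L=2$ this gives $W_2(n)\ge cn^2/\sqrt{\log n}$, against the $O(n^2)$ units of [1]. For larger degrees, depth does help.

**Theorem 3** Let $L\ge2$, let $1\le a\le d-1$ be an integer, and let $1\le r\le n$. With high probability,

$$W_L(r)\le C\Big(n^a+r\,n^{\,d-a+1+(a+1)/(2L-2)}\Big).$$

Take $a=d-1$. Then $W_2(n)=O(n^{d-1}+n^{3+d/2})$, which improves on [1] by a power of $n$ for $d\ge7$. Likewise $W_3(1)=O(n^{d-1}+n^{2+d/4})$, which by Theorem 1 is smaller than $W_1(1)$ by a power of $n$ for every $d\ge3$. Connections that skip layers can be removed from these circuits by copying units, at the cost of a constant factor.

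Some remarks on the scope of these results are in order.

1. The lower bounds remain true if each output may err on a fraction $e^{-c_dn}$ of the states, for a suitable $c_d>0$. We prove them in this form.
2. They concern random interactions, and hence also the worst case. They give no new lower bound for an explicit function.
3. A factor $\log n$ remains open for one neuron and one hidden layer. For $L\ge2$, apart from the whole network with $d=L=2$, our upper and lower bounds differ by a power of $n$.

## 3 LOWER BOUNDS

The argument centres on the *shell* of a neuron, the set of states on which its field is exponentially small. We show that the signs on almost all of the shell determine the interactions to exponential accuracy in almost all directions. We also replace each hidden unit by a short description, which is correct outside a small known set. These sets are far larger than the shell, and might conceivably contain it. A union bound shows that they meet only a small part of it. The fine digits of the interactions must then be held by the output weights.

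We use four known results.

*Containers* (Braverman, Kol, Moran and Saxena [5, Theorem 2.6]). For finite $U\subset\mathbb R^D$ and $0<\varepsilon\le1/2$, there are $(D/\varepsilon)^{O(D)}$ subsets of $U$ such that, for each halfspace $H$, one of them contains $H\cap U$ and at most $\varepsilon|U|$ further points.

Apply this with $\varepsilon/2$ to $H$ and to its complement. We obtain an absolute constant $C_0$ with the following property. If $D\ge2$ and $\varepsilon\le1/D$, there are at most $\varepsilon^{-C_0D}$ pairs $H^-\subseteq H^+\subseteq U$ with $|H^+\setminus H^-|\le\varepsilon|U|$, such that every halfspace satisfies $H^-\subseteq H\cap U\subseteq H^+$ for one of them. We call such a pair a *bracket*, and $H^+\setminus H^-$ its *gap*.

*Covers* (Haussler [10]). For finite $U\subset\mathbb R^D$ and $0<\varepsilon<1$, there are at most $e(D+2)(2e/\varepsilon)^{D+1}$ subsets of $U$ such that each $H\cap U$ differs from one of them in at most $\varepsilon|U|$ points.

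*The Hanson–Wright inequality* [14]. For a vector $\xi$ of independent uniform signs and a matrix $\Gamma$,

$$\mathbf P\{|\xi^T\Gamma\xi-\operatorname{tr}\Gamma|>t\}\le2\exp\big(-c\min(t^2/\|\Gamma\|_F^2,\ t/\|\Gamma\|)\big).$$

*Hypercontractivity* [13, Chapter 9]. A polynomial $g$ of degree $d$ in independent uniform signs satisfies $\|g\|_t\le(t-1)^{d/2}\|g\|_2$ for $t\ge2$.

### 3.1 SHELLS

Let $\mu$ be the uniform probability measure on states, and put $N=\binom{n-1}d$. For each neuron $i$ define vectors in $\mathbb R^N$, indexed by the $d$-sets $J\not\ni i$, by

$$\phi_i(u)=N^{-1/2}(u_J)_J,\qquad w^i=(w_{J\cup\{i\}})_J .$$

Then $|\phi_i(u)|=1$, the field $P_i(u)=\langle w^i,\phi_i(u)\rangle$ is standard Gaussian, and $f_i=\operatorname{sgn}P_i$.

Put $q=\lfloor n/(2d)\rfloor$ and $k=\lfloor q^d/2\rfloor$, so that $k\ge cN$. Divide the last $dq$ coordinates of $u$ into blocks $u^{(1)},\dots,u^{(d)}$ of length $q$, and form the unit vector

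$$X(u)=q^{-d/2}\,u^{(1)}\otimes\cdots\otimes u^{(d)}.$$

Our first lemma is a simple case of a result of Vershynin [17]. We include a proof.

**Lemma 1** There is $\gamma=\gamma(d)\in(0,1/10]$ such that every subspace $V$ of dimension at most $k$ satisfies

$$\mu\{u:\operatorname{dist}(X(u),V)^2<2^{-d-1}\}\le e^{-2\gamma n}.$$

*Proof.* Let $\Pi$ be an operator on $(\mathbb R^q)^{\otimes j}$ with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\ge\alpha q^j$. For $x=\xi/\sqrt q$, with $\xi$ a vector of random signs, define $\Pi_x$ on $(\mathbb R^q)^{\otimes(j-1)}$ by

$$\langle y,\Pi_xy'\rangle=\langle x\otimes y,\Pi(x\otimes y')\rangle .$$

Then $0\preceq\Pi_x\preceq I$ and $\operatorname{tr}\Pi_x=q^{j-2}\xi^T\Gamma\xi$, where $\Gamma$ is $q^{1-j}$ times the partial trace of $\Pi$ over the last $j-1$ factors. We have $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\ge\alpha q$. By the Hanson–Wright inequality, $\operatorname{tr}\Pi_x\ge(\alpha/2)q^{j-1}$ except with probability $2e^{-c\alpha^2q}$.

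Start with the orthogonal projection onto $V^\perp$ and $\alpha=1/2$, and apply this step to the $d$ blocks in turn. The final scalar is $\operatorname{dist}(X(u),V)^2$. It is at least $2^{-d-1}$ except with probability $2de^{-cq}$. ∎

Fix this $\gamma$, and set

$$\eta=e^{-\gamma n},\qquad p=\mathbf P\{|\mathcal N(0,1)|\le\eta\},\qquad\theta=\frac1{1000N}.$$

Note that $\eta/2\le p\le\eta$.

**Definition 2** The *shell* of neuron $i$ is $Z_i=\{u:|P_i(u)|\le\eta\}$.

A small set chosen in advance is very unlikely to capture much of a shell. We prove this by bounding moments through successive conditional variances, as in the theory of Gaussian local times [4,8].

**Lemma 2** Let $\eta\le\varepsilon\le1/n$ and $T\subseteq\{1,\dots,\lfloor n/2\rfloor\}$. For $i\in T$ let $B_i$ be a fixed set with $\mu(B_i)\le\varepsilon$. Then

$$\mathbf P\{\mu(B_i\cap Z_i)>\sqrt\varepsilon\,\eta\ \text{ for all }i\in T\}\le\varepsilon^{k|T|/3}.$$

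*Proof.* For $i\in T$, let $g_i$ consist of the coefficients $w_{J\cup\{i\}}$ in which $J$ has one element in each block. The blocks are disjoint from $T$. Hence the $g_i$ are independent, and $g_i$ does not enter the field of any other neuron in $T$. Condition on all remaining coefficients. Then

$$P_i(u)=\kappa\langle g_i,X(u)\rangle+a_i(u),\qquad\kappa=(q^d/N)^{1/2}\ge c,$$

with fixed functions $a_i$. The shells are now independent, so it suffices to treat one $i$.

For states $u^1,\dots,u^k$, let $\delta_j$ be the distance of $X(u^j)$ from the span of the earlier $X(u^l)$. Given the fields at the earlier states, $P_i(u^j)$ is Gaussian with standard deviation $\kappa\delta_j$. Therefore

$$\mathbf E\,\mu(B_i\cap Z_i)^k\le\int\prod_{j=1}^k1_{B_i}(u^j)\min\Big(1,\frac{\eta}{\kappa\delta_j}\Big)\,d\mu(u^1)\cdots d\mu(u^k).$$

Integrate in the order $u^k,\dots,u^1$. By Lemma 1, each integration contributes at most $C\varepsilon\eta+\eta^2\le C'\varepsilon\eta$. Markov's inequality now bounds the probability for one neuron by $(C'\sqrt\varepsilon)^k\le\varepsilon^{k/3}$. ∎

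### 3.2 RIGIDITY

Fix a neuron and write $\phi=\phi_i$. For $v\in\mathbb R^N$, put $f_v(u)=\operatorname{sgn}\langle v,\phi(u)\rangle$ and $Z(v)=\{u:|\langle v,\phi(u)\rangle|\le\eta\}$. Define

$$M(v)=\frac1p\int_{Z(v)}\phi\phi^T\,d\mu,\qquad b(v)=\frac1p\int_{Z(v)}f_v\,\phi\,d\mu .$$

**Definition 3** A vector $v$ is *regular* if $|v|\le N$, $\|NM(v)-I\|_F^2\le n^{3/2}$, and $|b(v)|\le\theta$.

**Lemma 3** A standard Gaussian vector $v$ is regular with probability $1-O(n^{-3/2})$.

*Proof.* For independent uniform states $u,u'$, let $\rho=\langle\phi(u),\phi(u')\rangle$. This is the correlation of the fields at $u$ and $u'$. It equals $N^{-1}\sum_Jz_J$, where the $z_j=u_ju'_j$, $j\ne i$, are independent signs. Hence $\mathbf E\rho^2=1/N$, and hypercontractivity gives $\mathbf E\rho^4\le C/N^2$ and $\mathbf E\rho^6\le C/N^3$.

We have $|\rho|=1$ only if all the $z_j$ are equal, which has probability $2^{2-n}$. Otherwise $|\rho|\le1-2/N$, so $1-\rho^2\ge1/N$. In that case the bivariate Gaussian density gives

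$$\mathbf P_v\{u,u'\in Z(v)\}\le\frac{4\eta^2}{2\pi\sqrt{1-\rho^2}}\le\frac{e^{\eta^2}p^2}{\sqrt{1-\rho^2}}.$$

Treating $|\rho|\le1/2$ and $1/2<|\rho|<1$ separately, we also have

$$\frac{\rho^2}{\sqrt{1-\rho^2}}\le\rho^2+\rho^4+\sqrt N(2\rho)^6 .$$

Consequently

$$\mathbf E\|M\|_F^2=p^{-2}\,\mathbf E_{u,u'}\big[\rho^2\,\mathbf P_v\{u,u'\in Z(v)\}\big]\le e^{\eta^2}\Big(\frac1N+\frac C{N^2}\Big)+\frac{2^{2-n}}p .$$

Since $\mathbf E\operatorname{tr}M=1$, it follows that $\mathbf E\|NM-I\|_F^2=N^2\,\mathbf E\|M\|_F^2-N\le C$.

Next let $\chi(t)=\operatorname{sgn}(t)\,1_{|t|\le\eta}$, whose integral is zero. If $|\rho|<1$, the joint density of the two fields differs on $[-\eta,\eta]^2$ from its value at the origin by at most $N^{3/2}\eta^2$. Thus

$$\big|\mathbf E_v\,\chi(\langle v,\phi(u)\rangle)\,\chi(\langle v,\phi(u')\rangle)\big|\le4N^{3/2}\eta^4 .$$

Multiplying by $\rho/p^2$ and averaging gives $\mathbf E|b|^2\le16N^{3/2}\eta^2+2^{2-n}/p$, which is exponentially small. Finally, $\mathbf E|v|^2=N\ge cn^2$. Three applications of Markov's inequality finish the proof. ∎

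**Lemma 4** Let $S$ be a set of regular vectors such that

$$\mu\{u\in Z(v):f_v(u)\ne f_{v'}(u)\}\le\theta p\qquad\text{for all }v,v'\in S.$$

Then $S$ can be covered by $\exp(12n^{5/2})$ balls of radius $R=1000N\eta$.

*Proof.* Fix $v\in S$ and $t\ge R$. Let $\nu$ be the restriction of $\mu/p$ to $Z(v)$. By regularity, its mass is $\operatorname{tr}M(v)\le1+n^{3/4}/\sqrt N\le2$. Let $V$ be spanned by the eigenvectors of $NM(v)$ with eigenvalue below $1/2$. Regularity also gives $\dim V\le4n^{3/2}$.

Suppose that $v'\in S$ and that $y=v'-v$ has length at most $t$. Put $Y(u)=f_v(u)\langle y,\phi(u)\rangle$, so $|Y|\le t$. At a point of $Z(v)$ where $f_v=f_{v'}$,

$$Y=|\langle v',\phi\rangle|-|\langle v,\phi\rangle|\ge-\eta .$$

The negative part of $Y$ therefore has $\nu$-integral at most $2\eta+\theta t$. Also $\int Y\,d\nu=\langle y,b(v)\rangle\le\theta t$. Hence

$$y^TM(v)y=\int Y^2d\nu\le t\int|Y|\,d\nu\le t(3\theta t+4\eta).$$

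It follows that

$$\operatorname{dist}(y,V)^2\le2N\,y^TM(v)y\le0.014\,t^2<(t/8)^2 .$$

The ball of radius $t$ in $V$ has a $t/8$-net of at most $17^{\dim V}$ points. So the part of $S$ within distance $t$ of $v$ is covered by $17^{4n^{3/2}}$ balls of radius $t/4$. It is then covered by as many balls of radius $t/2$ with centres in $S$.

Begin with one ball of radius $2N$ centred in $S$. Repeat this subdivision in every ball until the radius falls below $R$. At most $n$ rounds are needed, and $17^{4n^{5/2}}\le\exp(12n^{5/2})$. ∎

### 3.3 SKETCHES

The next proposition contains all our lower bounds. The parameter $s_\ell$ is the precision with which layer $\ell$ is described, and $K_\ell$ bounds the length of the description of the first $\ell$ layers.

**Proposition 2** Let $1\le r\le n/2$ and $m\ge1$, and let $s_1,\dots,s_L\in[5d\log n,\ \gamma n]$. Put

$$D_\ell=n+(\ell-1)m,\qquad K_\ell=C_0m\sum_{j=1}^{\ell}D_js_j,\qquad\Delta=\binom{n-r}d-Lm .$$

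Suppose that

1. $C_0D_L\le k/12$;
2. $K_{\ell-1}\le rks_\ell/(24L)$ for $1\le\ell\le L$;
3. $\Delta\ge Nn^{-1/4}$ and $K_L\le\gamma rn\Delta/8$.

Then, with probability $1-O(n^{-1/2})$, no circuit of width $m$ with $L$ hidden layers computes each of $f_1,\dots,f_r$ outside a set of measure at most $\eta^2$.

*Proof.* We may pad every hidden layer to exactly $m$ units, and take hidden units to have values $0$ and $1$. Put $\varepsilon_\ell=e^{-s_\ell}$. Condition 3 gives $Lm\le N$, so $\varepsilon_\ell\le1/D_\ell$.

*Describing the hidden layers.* We define *sketches* recursively, without reference to $w$. A sketch of the layers before $\ell$ assigns to each of their units a surrogate function $\hat g:\{-1,1\}^n\to\{0,1\}$. Appending the surrogate values to $u$ identifies the cube with a set of $2^n$ points in $\mathbb R^{D_\ell}$. Fix a family of at most $e^{C_0D_\ell s_\ell}$ brackets for this set, with gaps of measure at most $\varepsilon_\ell$.

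To extend the sketch, choose a bracket from this family for each unit of layer $\ell$, and take the indicator of its lower set as the surrogate. There are at most $e^{K_\ell}$ sketches of the first $\ell$ layers. For a sketch of all $L$ layers, let $G$ be the union of its $Lm$ gaps.

Every circuit has a sketch. Layer by layer, apply the true weights of each unit to the inputs and the earlier surrogates, and choose a bracket for the resulting halfspace. By induction, every hidden unit equals its surrogate outside $G$.

*The gaps miss most of most shells.* Given a sketch of the layers before $\ell$, call neuron $i\le r$ *exposed at layer $\ell$* if some gap $B$ in the corresponding family has $\mu(B\cap Z_i)>\sqrt{\varepsilon_\ell}\,\eta$. Let $h=\lceil r/(2L)\rceil$. By Lemma 2 and conditions 1 and 2, the probability that some sketch has $h$ neurons exposed at layer $\ell$ is at most

$$e^{K_{\ell-1}}\big(r\,e^{C_0D_\ell s_\ell}\,e^{-ks_\ell/3}\big)^h\le\big(ne^{-ks_\ell/6}\big)^h\le e^{-n}.$$

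Exclude these $L$ events. Exclude also the event that some $w^i$ is not regular, which by Lemma 3 has probability $O(n^{-1/2})$. For every sketch, at most $L(h-1)<r/2$ neurons are now exposed at any of the layers. Each of the others satisfies

$$\mu(G\cap Z_i)\le Lm\,n^{-5d/2}\eta\le\theta p/2 .$$

*Describing the outputs.* A complete sketch identifies the cube with a subset of $\mathbb R^D$, where $D=n+Lm$. Fix a cover of the halfspaces on this set with accuracy $\theta p/8$, and regard its members as $\pm1$-valued functions. By Haussler's bound, its size is at most

$$Q=\exp\big(\gamma n(D+1)+CN\log n\big).$$

A *record* consists of a sketch, a set $T\subseteq\{1,\dots,r\}$ with $|T|>r/2$, and a member $F_i$ of the cover for each $i\in T$. Given a record and $i\in T$, let $S_i$ be the set of regular vectors $v$, for neuron $i$, such that

$$\mu(G\cap Z(v))\le\theta p/2,\qquad\mu(\{f_v\ne F_i\}\setminus G)\le\theta p/4. \tag{1}$$

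The record *fits* $w$ if $w^i\in S_i$ for all $i\in T$.

Suppose that a circuit as in the statement exists and that none of the excluded events occurs. Take a sketch of the circuit, and let $T$ be the set of unexposed neurons. For $i\in T$, apply the true output weights to the inputs and surrogates, and choose $F_i$ within $\theta p/8$ of the result. Since $\eta^2\le\theta p/8$, this record fits $w$.

*It is unlikely that any record fits.* Fix a record. The sets $S_i$ do not depend on $w$. By (1), for $v,v'\in S_i$ the functions $f_v$ and $f_{v'}$ differ on a part of $Z(v)$ of measure at most $\theta p/2+\theta p/4+\theta p/4=\theta p$. So Lemma 4 applies to $S_i$.

Project $w^i$ onto the $\binom{n-r}d$ coordinates with $J\subseteq\{r+1,\dots,n\}$. For $i\le r$ these projections are independent standard Gaussian vectors. Each lies in a given ball of radius $R$ with probability at most $R^{\binom{n-r}d}$. Summing over records, the probability that one of them fits is at most

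$$e^{K_L}\sum_{|T|>r/2}\Lambda^{|T|},\qquad\Lambda=Q\,e^{12n^{5/2}}R^{\binom{n-r}d}.$$

Since $n\Delta\ge n^{3/4}N\ge cn^{11/4}$, we have

$$\log\Lambda\le-\gamma n(\Delta-n-1)+CN\log n+12n^{5/2}\le-\gamma n\Delta/2 .$$

By condition 3, the probability is therefore at most $2^r\exp(-\gamma rn\Delta/8)\le e^{-n}$. ∎

### 3.4 ONE HIDDEN LAYER

*Proof of Theorem 1.* Suppose first that $r\le\sqrt n$. Take $L=1$, $s_1=5d\log n$, $A=40dC_0/\gamma$, and

$$m=\left\lfloor\frac{\binom{n-r}d-Nn^{-1/4}}{1+(A\log n)/r}\right\rfloor .$$

Condition 1 of Proposition 2 holds because $D_1=n$ and $k\ge cn^2$. Condition 2 holds because $K_0=0$. The choice of $m$ gives $\Delta\ge Nn^{-1/4}+(Am\log n)/r$, and hence

$$K_1=5dC_0mn\log n\le\gamma rn\Delta/8 .$$

So $W_1(r)>m$ with high probability. Since $\binom{n-r}d=(1-o(1))\binom nd$, this is the required bound.

For $r>\sqrt n$, use $W_1(r)\ge W_1(\lfloor\sqrt n\rfloor)\ge(1-o(1))\binom nd$. Proposition 1 supplies the matching upper bound. ∎

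### 3.5 SEVERAL HIDDEN LAYERS

*Proof of Theorem 2.* Let $r=1$ or $r=\lfloor n/2\rfloor$. Consider a width $m$ with $n\le m=o(N)$ and $m^2\ge rN$, and put

$$\tau=\frac{m^2}{rN},\qquad\sigma=1+\frac{mn}{rN}.$$

For a large constant $A'$, define the increasing sequence

$$s_1=5d\log n,\qquad s_2=A'\sigma s_1,\qquad s_{j+1}=A'\tau s_j\quad(2\le j\le L).$$

Since $D_1=n$ and $D_j\le Lm$, we have $mD_js_j\le LrNs_{j+1}/A'$ for every $j\le L$. Hence

$$K_\ell\le C_0L^2rN\,s_{\ell+1}/A' .$$

As $k\ge cN$, condition 2 of Proposition 2 holds once $A'$ is large enough. The assumption $m=o(N)$ gives condition 1 and $\Delta\ge cN$. Condition 3 and the requirement $s_L\le\gamma n$ then hold if $s_{L+1}$ is at most a small constant times $n$. Thus there is a constant $c_1>0$ such that $W_L(r)>m$ with high probability whenever

$$\sigma\tau^{L-1}\le c_1\lambda. \tag{2}$$

It remains to choose $m$.

- For $r=\lfloor n/2\rfloor$, take $m=\lfloor cn^{(d+1)/2}\lambda^{1/(2L-2)}\rfloor$. Then $m\le cn^{d/2+1}/\sqrt{\log n}=o(N)$, and $\sigma\le2$.
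- For $r=1$ and $d\ge3$, take $m=\lfloor cn^{d/2}\lambda^{1/(2L-2)}\rfloor$. Then $m=o(N/n)$, and again $\sigma\le2$.
- For $r=1$ and $d=2$, take $m=\lfloor cn\lambda^{1/(2L-1)}\rfloor$. Then $m=o(N)$ and $\sigma\tau^{L-1}\le C(m/n)^{2L-1}$.

In each case $m\ge n$ and $\tau\to\infty$, and (2) holds if $c$ is small enough. Finally, $W_L(n)\ge W_L(\lfloor n/2\rfloor)$. ∎

## 4 CONSTRUCTIONS

The first hidden layer will supply all polynomials of degree $a$. The later layers multiply these by the remaining $d-a$ variables, one binary place of the coefficients at a time. They use the familiar device of extracting an integer digit by digit in successive layers (cf. [16]).

*Proof of Theorem 3.* By a union bound, with high probability every $|w_I|$ is less than $2^n$, and

$$\Big|\sum_{I\ni i}w_Iu_{I\setminus\{i\}}\Big|\ge4^{-n}\qquad\text{for all }i\text{ and }u.$$

Truncating the binary expansion of $|w_I|$ replaces $w_I$ by $\sum_{t=-3n}^{n-1}2^tc_{I,t}$, where $c_{I,t}\in\{0,\operatorname{sgn}w_I\}$. Each of the sums above changes by at most $N8^{-n}<4^{-n}$, so no $f_i$ changes. For fixed $t$, the $c_{I,t}$ are independent and symmetric.

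Split each $d$-set into the set $J'$ of its $a$ smallest elements and the set $J''$ of the rest. The truncated sum for neuron $i$ becomes

$$\sum_t2^t\sum_{J''}u_{J''}\,Y_{i,t,J''}(u),\qquad Y_{i,t,J''}(u)=\sum_{J'}c_{J'\cup J''\cup\{i\},\,t}\;u_{J'} .$$

Here $J'$ and $J''$ avoid $i$, and $\max J'<\min J''$. For $i\le r$ there are $O(rn^{d-a+1})$ polynomials $Y=Y_{i,t,J''}$, each with at most $n^a$ terms.

Put $\Theta=\lceil2n^{(a+1)/2}\rceil$. By Hoeffding's inequality, $\mathbf P\{|Y(u)|>\Theta\}\le2e^{-2n}$ for each $Y$ and $u$. So with high probability $|Y(u)|\le\Theta$ for all of them.

Place in the first layer the conjunctions of at most $a$ inputs. Every $Y$ is an affine function of these units. Add the indicators $1\{u|_{J''}=z\}$ for all $J''$ and all $z\in\{-1,1\}^{J''}$. The layer has $O(n^a+n^{d-a})$ units.

For each $Y$ and $z$, consider the integer-valued function

$$E=Y+\Theta-(2\Theta+1)\sum_{j\in J''}\frac{1-z_ju_j}2 ,$$

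which is affine in the inputs and the first layer. If $u|_{J''}=z$, then $E=Y+\Theta\in[0,2\Theta]$. Otherwise $E<0$. Therefore

$$u_{J''}Y=\sum_z\Big(\prod_{j\in J''}z_j\Big)\Big(\max(E,0)-\Theta\cdot1\{u|_{J''}=z\}\Big). \tag{3}$$

Let $g=\lceil(2\Theta+1)^{1/(L-1)}\rceil$ and $E_2=E$. For $\ell=2,\dots,L$, place in layer $\ell$ the units

$$1\{E_\ell\ge jg^{L-\ell}\},\qquad j=1,\dots,g-1 .$$

Let $e_\ell$ be their sum, and put $E_{\ell+1}=E_\ell-g^{L-\ell}e_\ell$. If $E\ge0$, the $e_\ell$ are its digits in base $g$. If $E<0$, they all vanish. In both cases $\max(E,0)=\sum_\ell g^{L-\ell}e_\ell$.

By (3), each truncated sum is now a linear combination of hidden units, and one output unit takes its sign. Each of the layers $2,\dots,L$ has $O(rn^{d-a+1}g)$ units, and $g=O(n^{(a+1)/(2L-2)})$. ∎

## 5 CONCLUSION

For random networks of fixed degree $d\ge2$, the cost of exact realisation with one hidden layer is settled: *asymptotically one hidden unit is needed for each product of $d$ inputs, however the real weights are chosen.* A single neuron needs as many, up to a logarithmic factor. The depth three construction of [1] is nearly optimal for its depth at degree two, and can be improved by a power of $n$ from degree seven on. For a single neuron of degree at least three, three hidden layers are cheaper than one by a power of $n$. Higher-order neurons are thus an exception to the preference for the shallowest circuits argued in [1].

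Two questions remain. Does a single random neuron already need $(1-o(1))\binom nd$ units in one hidden layer? And what is the exponent of $W_2(n)$ for $d\ge3$? Theorem 2, and Theorem 3 with $a=\lceil2d/3\rceil$, place it between $d/2+1$ and $2d/3+O(1)$.
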